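# Distance Oracles for Any Symmetric Norm from One Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *distance oracle* stores $n$ points of a normed space $(\mathbb R^d,l)$ so that the distances from a query point to a chosen subset $S$ of them can be approximated without scanning those points. Deng, Song, Weinstein and Zhang (NeurIPS 2022) gave a $(1\pm\epsilon)$ oracle for every symmetric norm. It has $\widetilde O(n(d+\mathrm{mmc}(l)^2))$ space and $\widetilde O(d+|S|\cdot\mathrm{mmc}(l)^2)$ query time, where $\mathrm{mmc}(l)$ is the maximum modulus of concentration. Their proof combines layer approximation with a heavy-hitter data structure.

We give a short proof of this theorem that uses neither, and that lowers the powers of $1/\epsilon$ and of the logarithm in every bound. Each point is stored as one array, the prefix sums of randomly sampled and randomly signed coordinates. To estimate a distance, we run binary searches in the difference of two arrays and take order statistics of the results.

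## 1 Introduction

Similarity search and clustering repeatedly compare a new point with many stored points. In $\mathbb R^d$, comparing it directly with $|S|$ points takes time about $d|S|$. A distance oracle preprocesses the data so that, once the query has been read, each comparison is much cheaper.

We consider *symmetric norms*, those that are unchanged by permuting coordinates and flipping their signs. Examples are the $\ell_p$, Orlicz and top-$k$ norms. Błasiok, Braverman, Chestnut, Krauthgamer and Yang [BBC+17] determined their streaming complexity using the layer method of Indyk and Woodruff [IW05]. Deng, Song, Weinstein and Zhang [DSWZ22] combined that method with fast sparse recovery to obtain a distance oracle.

Layers and heavy hitters also underlie the sliding-window and private estimators of [BWZ21, BMWZ23] and the recent top-$k$ sketches of [LNW26]. This machinery was designed for sublinear memory, whereas an oracle may spend $\widetilde O(d)$ words on each point. This suggests a question:

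> *Can a distance oracle for symmetric norms do without layers and heavy hitters?*

We show that it can. The problem is the one posed in [DSWZ22].

**Definition 1.1** (Symmetric-norm distance oracle). Fix a symmetric norm $l$ on $\mathbb R^d$. An oracle provides four operations.

- $\mathrm{Init}(x_1,\dots,x_n,\epsilon,\delta)$ preprocesses points $x_i\in\mathbb R^d$, for parameters $\epsilon,\delta\in(0,1)$.
- $\mathrm{UpdateX}(z,i)$ replaces $x_i$ by $z\in\mathbb R^d$.
- $\mathrm{Query}(q,S)$, for $q\in\mathbb R^d$ and $S\subseteq[n]$, returns numbers $\mathrm{dst}_i$. With probability at least $1-\delta$, they satisfy $(1-\epsilon)\,l(q-x_i)\le \mathrm{dst}_i\le(1+\epsilon)\,l(q-x_i)$ for all $i\in S$.
- $\mathrm{EstPair}(i,j)$ returns an estimate of $l(x_i-x_j)$ with the same guarantee.

**Notations.** We write $v_1^*\ge\dots\ge v_d^*$ for the sorted absolute values of $v\in\mathbb R^d$. The set $T_k\subseteq[d]$ holds the indices of the $k$ largest, with ties broken by index, and $\|v_{\mathrm{tail}(k)}\|_2^2=\sum_{j>k}(v_j^*)^2$. Inequalities between vectors are coordinatewise. Throughout,
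$$\phi(k):=l(\underbrace{1,\dots,1}_{k},0,\dots,0),\qquad L:=1+\log_2 d,\qquad \Lambda:=\ln(2nd/\delta).$$
The notation $\widetilde O$ hides powers of $1/\epsilon$ and $\Lambda$.

### 1.1 Our Results

The query time depends on the following parameter.

**Definition 1.2** (mmc, [BBC+17]). For $j\in[d]$, view the Euclidean unit sphere $S^{j-1}$ as lying in the first $j$ coordinates. Let $\mathfrak b_j$ be the maximum of $l$ on it, and let $M_j$ be the median of $l$ under its uniform measure. Then $\mathrm{mmc}(l):=\max_{j\in[d]}\mathfrak b_j/M_j\ge1$.

**Theorem 1.3** (Main result). *Every symmetric norm $l$ on $\mathbb R^d$ has a distance oracle with $O(\epsilon^{-2}nd\Lambda)$ space and the following worst-case running times:*

- $\mathrm{Init}$: $O(\epsilon^{-2}nd\Lambda)$;
- $\mathrm{UpdateX}$: $O(\epsilon^{-2}d\Lambda)$;
- $\mathrm{Query}$: $O(\epsilon^{-2}d\Lambda+\epsilon^{-6}|S|\,\mathrm{mmc}(l)^2\Lambda^7)$;
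- $\mathrm{EstPair}$: $O(\epsilon^{-6}\,\mathrm{mmc}(l)^2\Lambda^7)$.

This implies the main theorem of [DSWZ22] in both its informal and formal versions (Theorems 1.4 and D.1 there); see Table 1. The stored arrays do not depend on $l$, and we assume no bound on the range of the coordinates.

| | [DSWZ22, Theorem D.1] | Theorem 1.3 |
|---|---|---|
| Space, Init | $\epsilon^{-9}n(d+\mathrm{mmc}(l)^2)\Lambda^{14}$ | $\epsilon^{-2}nd\Lambda$ |
| UpdateX | $\epsilon^{-4}d\Lambda^{9}$ | $\epsilon^{-2}d\Lambda$ |
| Query | $\epsilon^{-9}(d+\lvert S\rvert\,\mathrm{mmc}(l)^2)\Lambda^{14}$ | $\epsilon^{-2}d\Lambda+\epsilon^{-6}\lvert S\rvert\,\mathrm{mmc}(l)^2\Lambda^7$ |
| EstPair | $\epsilon^{-9}\,\mathrm{mmc}(l)^2\Lambda^{14}$ | $\epsilon^{-6}\,\mathrm{mmc}(l)^2\Lambda^7$ |

*Table 1: The two sets of bounds, up to constant factors.*

**Model.** We count costs as in [DSWZ22]. Arithmetic on reals and random draws take unit time, and $\mathrm{mmc}(l)$, or an upper bound used in its place, is given. As in the proof there, the failure probability is per operation, for inputs independent of the oracle's randomness.

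The norm is a black box, as it is in [BBC+17]. For each distance, [DSWZ22, Algorithm 3] evaluates $l$ once, on a vector with $O(L/\epsilon)$ constant pieces, and the time bounds do not charge for this call. We make one call of the same kind and count it the same way. If the call costs $T_l$, both results acquire an extra $T_l$ per distance.

**Roadmap.** Section 2 explains the ideas and their sources. Section 3 defines the stored array and analyzes one binary search. Section 4 presents the oracle and its costs, Section 5 proves it correct, and Section 6 concludes. The appendix states three textbook probability bounds and proves three short lemmas about norms.

## 2 Technique Overview

Let $v$ be the difference of two points. Following [DSWZ22], we encode all points by one random linear map, so that the encoding of $v$ is available by subtraction. We also keep their idea of reading exact coordinate values from memory.

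**Layer approximation.** The earlier proofs group the coordinates of $v$ into layers of nearly equal magnitude and estimate the size of each layer. This creates three tasks.

- *Choosing a sampling rate.* A layer's size is unknown, so the decoder must find a suitable rate and then invert a hitting probability.
- *Sparse recovery.* Each sample needs a heavy-hitter structure with fast decoding. The one in [DSWZ22] rests on further norm and tail estimators.
- *Classifying layers.* Layers that contribute to the norm must be shown to be important, and important layers to be trackable.

We remove the first task and replace each of the others by one short lemma.

**Technique I: estimating by rank.** We estimate $v_k^*$ for a geometric sequence of ranks $k$. The sample size is then known in advance: among $sd/k$ random coordinates, the $s$-th largest has rank close to $k$ in $v$. A relative error $\gamma$ in the ranks changes the norm by a factor $1+O(\gamma)$ (Lemma B.3). Geometric grids of ranks are a standard tool for symmetric norms [ANN+17, CS19].

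**Technique II: bisecting a random walk.** We give the sampled coordinates random signs, as in [AMS99, CCF04], and store their prefix sums. A large coordinate is then a large jump of a random walk. We cut the walk into blocks and look for one jump per block, by repeatedly keeping the half with the larger displacement. Kolmogorov's inequality controls all comparisons of a search at once.

Even an unsuccessful search returns a true sampled value, so failures need not be detected. Initial segments of one walk serve all ranks. Similar bisections appear in compressive binary search [Iwe09, DA12], and maximal inequalities over the course of a stream are used to find heavy hitters in [BCIW16].

**Technique III: one tail inequality.** The number of blocks needed at rank $k$ is governed by the ratio $\|v_{\mathrm{tail}(k)}\|_2^2/(k(v_k^*)^2)$, which also governs the sketches of [LNW26]. Summing the squares of the trivial bound $v_j^*\le l(v)/\phi(j)$ shows that this ratio is $\widetilde O(\mathrm{mmc}(l)^2)$ unless $v_k^*$ is negligible (Lemmas B.1 and B.2). This is a version for ranks of the principle of [BBC+17] that contributing layers are important. The comparison of flat vectors behind it is due to them (Lemmas 3.12 and 3.14 there), and we prove it directly.

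## 3 Random Walk Data Structure

Draw $N$ independent uniform pairs $(h_t,\sigma_t)\in[d]\times\{-1,1\}$. The *walk* of $x\in\mathbb R^d$ is the array
$$W_x(t):=\sum_{r=1}^{t}\sigma_r x_{h_r},\qquad t=0,1,\dots,N.$$
It can be built in $O(N)$ time. For an interval $I=\{a+1,\dots,a'\}\subseteq[N]$, put $W_x(I):=W_x(a')-W_x(a)$. Given the walks of $q$ and $x$, any value $W_{q-x}(I)=W_q(I)-W_x(I)$ takes four lookups. We always access differences of walks in this way and never write them out.

The only search operation is the following.

- $\mathrm{Probe}(W_v,I)$. While $|I|>1$, split $I$ into its first $\lfloor |I|/2\rfloor$ elements and the rest. Replace $I$ by the part $J$ with larger $|W_v(J)|$, taking the first part on a tie. When $I=\{r\}$, return $|W_v(I)|=|v_{h_r}|$.

We say that the probe *finds* the coordinate $h_r$. Its outcome depends only on the pairs $(h_t,\sigma_t)$ with $t$ in the starting interval.

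**Lemma 3.1** (One probe). *Fix $v\in\mathbb R^d$ and an interval $I$ of size $b$. For $0\le k\le d$, let $p_k$ be the probability that $\mathrm{Probe}(W_v,I)$ finds a coordinate in $T_k$. Then $p_k\le bk/d$. If $k\ge1$ and $v_k^*>0$, then also*
$$p_k\ge(1-\eta)\frac{bk}{d},\qquad\text{where}\quad \eta:=\frac{b-1}{d}\Big(k+\frac{16\|v_{\mathrm{tail}(k)}\|_2^2}{(v_k^*)^2}\Big).$$

*Proof.* The probe can find a coordinate in $T_k$ only if $h_r\in T_k$ for some $r\in I$. A union bound gives $p_k\le bk/d$.

For the lower bound, fix $r\in I$. Put $\xi_r:=0$, and $\xi_t:=\sigma_t v_{h_t}\mathbf 1[h_t\notin T_k]$ for $t\in I\setminus\{r\}$. Let $E_r$ be the event that

1. $h_r\in T_k$;
2. $h_t\notin T_k$ for every other $t\in I$;
3. every prefix sum of $(\xi_t)_{t\in I}$ has absolute value less than $v_k^*/4$.

Condition 2 fails with probability at most $(b-1)k/d$. The $\xi_t$ are independent and have mean zero, and their variances sum to $(b-1)\|v_{\mathrm{tail}(k)}\|_2^2/d$. By Kolmogorov's inequality (Lemma A.1) and a union bound, conditions 2 and 3 both hold with probability at least $1-\eta$. They do not involve $h_r$, so $\Pr[E_r]\ge(1-\eta)k/d$.

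On $E_r$, every interval $J\subseteq I$ satisfies
$$\big|W_v(J)-\sigma_r v_{h_r}\mathbf 1[r\in J]\big|=\Big|\sum_{t\in J}\xi_t\Big|<v_k^*/2,$$
where the first step uses condition 2 and the second uses condition 3. Since $|v_{h_r}|\ge v_k^*$, we have $|W_v(J)|>v_k^*/2$ when $r\in J$, and $|W_v(J)|<v_k^*/2$ otherwise. So the probe always keeps the part containing $r$, and it finds $h_r\in T_k$. The $b$ events $E_r$ are disjoint, and adding their probabilities gives the bound. ∎

## 4 Running Time and Space of the Oracle

The parameters are
$$\gamma:=\epsilon/8,\qquad s:=\lceil3\gamma^{-2}\Lambda\rceil,\qquad N:=(s+1)d,\qquad B:=65\gamma^{-3}\,\mathrm{mmc}(l)^2L^4 .$$
Algorithms 1 and 2 give the whole oracle.

> **Algorithm 1** (public operations)
>
> - $\mathrm{Init}$: draw and store $(h_t,\sigma_t)_{t\in[N]}$, then store $W_{x_1},\dots,W_{x_n}$.
> - $\mathrm{UpdateX}(z,i)$: overwrite the $i$-th array with $W_z$.
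> - $\mathrm{Query}(q,S)$: build $W_q$, and return $\mathrm{Decode}(W_q-W_{x_i})$ for each $i\in S$.
> - $\mathrm{EstPair}(i,j)$: return $\mathrm{Decode}(W_{x_i}-W_{x_j})$.

> **Algorithm 2** (private operations)
>
> $\mathrm{Rank}(W_v,k)$:
>
> 1. Set $b\gets\lceil d/(Bk)\rceil$, $m\gets\lceil sd/(bk)\rceil$ and $\mu\gets mbk/d$.
> 2. Cut $[mb]$ into $m$ intervals of size $b$, and run $\mathrm{Probe}$ on each.
> 3. Return the $\lceil(1-2\gamma)\mu\rceil$-th largest of the $m$ results.
>
> $\mathrm{Decode}(W_v)$:
>
> 1. Set $k\gets1$.
> 2. While $k\le d$:
>    - set $k'\gets\lceil(1+\gamma)k\rceil$ and $c\gets\mathrm{Rank}(W_v,k)$;
>    - record, as one piece, that $y_j=c$ for all $j\in[d]$ with $k\le j<k'$;
>    - set $k\gets k'$.
> 3. Return $l(y)$.

These operations are well defined. Either $b=1$ or $b<2d/(Bk)$, and in both cases $bk\le d$. Hence $s\le\mu\le m$, so the requested order statistic exists. Also $mb\le sd/k+b\le N$, so the walk is long enough.

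**Lemma 4.1** (Time and space). *Algorithms 1 and 2 meet the time and space bounds of Theorem 1.3.*

*Proof.* A walk takes $O(N)=O(\epsilon^{-2}d\Lambda)$ time and space. This accounts for the storage, for Init and UpdateX, and for building $W_q$.

Since $bk\ge d/B$, a call to Rank makes $m\le sB+1$ probes. Each takes $O(L)$ time, and selecting the order statistic takes $O(m)$ time [BFP+73]. Decode calls Rank at most $1+\log_{1+\gamma}d=O(L/\gamma)$ times, and this also bounds the number of pieces of $y$. Its running time is therefore
$$O\big((L/\gamma)\cdot sB\cdot L\big)=O\big(\epsilon^{-6}\,\mathrm{mmc}(l)^2L^6\Lambda\big)=O\big(\epsilon^{-6}\,\mathrm{mmc}(l)^2\Lambda^7\big),$$
where the first step substitutes the parameters and the second uses $L=O(\Lambda)$. Query calls Decode $|S|$ times, and EstPair calls it once. ∎

## 5 Correctness of the Oracle

We first analyze one rank and then assemble the estimates.

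**Lemma 5.1** (Rank correctness). *Fix $v\in\mathbb R^d$ and $k\in[d]$. With probability at least $1-\delta/(nd)$, the output $c$ of $\mathrm{Rank}(W_v,k)$ satisfies both of the following.*

- *Part 1. $c\le v^*_{\lceil(1-3\gamma)k\rceil}$.*
- *Part 2. If $v_k^*>\dfrac{\gamma\, l(v)}{L\,\phi(k)}$, then $c\ge v_k^*$.*

*Proof.* Let $Z_j$ count the probes that find a coordinate in $T_j$. The probes use disjoint intervals of equal size, so $Z_j$ is binomial with mean $mp_j$. For $j\le k$, this mean is at most $\mu j/k\le\mu$ by Lemma 3.1. By the Chernoff bound (Lemma A.2), a deviation of at least $\gamma\mu$ from the mean in a specified direction has probability at most
$$e^{-\gamma^2\mu/3}\le e^{-\gamma^2s/3}\le\delta/(2nd).$$
Each part excludes one such deviation.

**Part 1.** Take $j=\lceil(1-3\gamma)k\rceil-1$. Then $\mathbb E Z_j\le(1-3\gamma)\mu$, so outside the excluded event $Z_j<(1-2\gamma)\mu$. Every probe not counted by $Z_j$ returns at most $v_{j+1}^*$. Hence $c\le v_{j+1}^*$.

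**Part 2.** The hypothesis and Lemma B.1 give
$$\|v_{\mathrm{tail}(k)}\|_2^2\le 4\gamma^{-2}\,\mathrm{mmc}(l)^2L^4\cdot k(v_k^*)^2 .$$
Since $(b-1)/d\le1/(Bk)$, the quantity $\eta$ in Lemma 3.1 satisfies
$$\eta\le\frac{1+64\gamma^{-2}\,\mathrm{mmc}(l)^2L^4}{B}\le\gamma .$$
Thus $\mathbb E Z_k\ge(1-\gamma)\mu$, and outside the excluded event $Z_k\ge\lceil(1-2\gamma)\mu\rceil$. Every probe counted by $Z_k$ returns at least $v_k^*$. Hence $c\ge v_k^*$. ∎

**Lemma 5.2** (Decode correctness). *Fix $v\in\mathbb R^d$. With probability at least $1-\delta/n$,*
$$(1-\epsilon)\,l(v)\le\mathrm{Decode}(W_v)\le(1+\epsilon)\,l(v).$$

*Proof.* Decode calls Rank for at most $d$ values of $k$, which are fixed in advance. By a union bound, the conclusions of Lemma 5.1 hold for all of them with probability at least $1-\delta/n$. Assume that they do. For $j\in[d]$, let $k$ be the first index of the piece containing $j$, so that $k\le j<(1+\gamma)k$.

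**Upper bound.** We have $(1-3\gamma)k\ge(1-4\gamma)j$, so Part 1 gives $0\le y_j\le v^*_{\lceil(1-4\gamma)j\rceil}$. Therefore
$$l(y)\le\frac{l(v)}{1-4\gamma}\le(1+\epsilon)\,l(v),$$
where the first step uses monotonicity and Lemma B.3, and the second uses $4\gamma=\epsilon/2$ and $\epsilon<1$.

**Lower bound.** If $k$ meets the hypothesis of Part 2, then $v_j^*\le v_k^*\le y_j$. Otherwise $v_j^*\le v_k^*\le\gamma\,l(v)/(L\phi(k))$. Since $j\le2k$, the triangle inequality gives $\phi(j)\le2\phi(k)$. In both cases,
$$v_j^*\le y_j+\frac{2\gamma\,l(v)}{L}\cdot\frac1{\phi(j)} .$$
Taking norms and applying Lemma B.2 gives $l(v)\le l(y)+2\gamma\,l(v)$. Hence $l(y)\ge(1-\epsilon)\,l(v)$. ∎

*Proof of Theorem 1.3.* Lemma 4.1 gives the costs. After any sequence of updates, the $i$-th array is the walk of the current point $x_i$. For EstPair, apply Lemma 5.2 to $v=x_i-x_j$. For Query, apply it to each $v=q-x_i$ and take a union bound over the at most $n$ indices in $S$. ∎

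## 6 Conclusion

One array of prefix sums per point gives a distance oracle for every symmetric norm. The norm enters only through the number of probes and the final evaluation.

The construction uses the $\widetilde O(d)$ words per point that the theorem allows, and that the oracle of [DSWZ22] also uses. It does not compress the points, so it does not replace the small-space streaming algorithm of [BBC+17]. We leave two questions.

- Can the factor $\epsilon^{-6}$ in the decoding time be reduced to $\epsilon^{-2}$?
- Can similar bounds hold when queries are chosen after seeing earlier answers?

## References

[AMS99] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 58(1):137–147, 1999.

[ANN+17] A. Andoni, H. L. Nguyen, A. Nikolov, I. Razenshteyn, and E. Waingarten. Approximate near neighbors for general symmetric norms. *STOC*, 2017.

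[Bal97] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, MSRI Publications 31, 1997.

[BBC+17] J. Błasiok, V. Braverman, S. R. Chestnut, R. Krauthgamer, and L. F. Yang. Streaming symmetric norms via measure concentration. *STOC*, 2017. Numbering follows arXiv:1511.01111.

[BCIW16] V. Braverman, S. R. Chestnut, N. Ivkin, and D. P. Woodruff. Beating CountSketch for heavy hitters in insertion streams. *STOC*, 2016.

[BFP+73] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan. Time bounds for selection. *J. Comput. Syst. Sci.*, 7(4):448–461, 1973.

[BMWZ23] V. Braverman, J. Manning, Z. S. Wu, and S. Zhou. Private data stream analysis for universal symmetric norm estimation. arXiv:2307.04249, 2023.

[BWZ21] V. Braverman, V. Wei, and S. Zhou. Symmetric norm estimation and regression on sliding windows. arXiv:2109.01635, 2021.

[CCF04] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *Theor. Comput. Sci.*, 312(1):3–15, 2004.

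[CS19] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. *STOC*, 2019.

[DA12] M. A. Davenport and E. Arias-Castro. Compressive binary search. arXiv:1202.0937, 2012.

[DSWZ22] Y. Deng, Z. Song, O. Weinstein, and R. Zhang. Fast distance oracles for any symmetric norm. *NeurIPS*, 2022. Numbering follows arXiv:2205.14816.

[Dur19] R. Durrett. *Probability: Theory and Examples*, 5th edition. Cambridge University Press, 2019.

[IW05] P. Indyk and D. P. Woodruff. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.

[Iwe09] M. Iwen. Group testing strategies for recovery of sparse signals in noise. *Asilomar Conference on Signals, Systems, and Computers*, 2009.

[JŁR00] S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*. Wiley, 2000.

[LNW26] H. Lin, H.-A. Nguyen, and D. P. Woodruff. On sketching trimmed statistics. *Proc. ACM Manag. Data*, 4(2) (PODS), Article 111, 2026.

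## Appendix

**Roadmap.** Section A states the probability tools. Section B proves the facts about symmetric norms used in Section 5.

## A Preliminaries

**Lemma A.1** (Kolmogorov's maximal inequality, [Dur19, Section 2.5]). *If $\xi_1,\dots,\xi_b$ are independent with mean zero and finite variance, then for $a>0$,*
$$\Pr\Big[\max_{t\in[b]}|\xi_1+\dots+\xi_t|\ge a\Big]\le a^{-2}\sum_{t\in[b]}\mathrm{Var}[\xi_t].$$

**Lemma A.2** (Chernoff bound, [JŁR00, Theorem 2.1]). *For a binomial variable $Z$ and $a>0$, each of $\Pr[Z\ge\mathbb EZ+a]$ and $\Pr[Z\le\mathbb EZ-a]$ is at most $\exp(-a^2/(2\mathbb EZ+2a/3))$. In particular, if $\mathbb EZ\le\mu$ and $a=\gamma\mu$ with $0<\gamma\le1$, each is at most $e^{-\gamma^2\mu/3}$.*

**Lemma A.3** (Spherical caps, [Bal97, Lemma 2.2]). *If $X$ is uniform on $S^{j-1}$ and $a\ge0$, then $\Pr[X_1>a]\le e^{-ja^2/2}$.*

## B Symmetric Norms

A symmetric norm is *monotone*: if $|x|\le|x'|$, then $l(x)\le l(x')$. This holds because $x$ is a convex combination of sign changes of $x'$. In particular, $\phi$ is nondecreasing, and
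$$v_j^*\,\phi(j)\le l(v)\qquad\text{for all } j\in[d].\tag{1}$$

### B.1 Tail Bound

The next lemma is the only place where Definition 1.2 is used, apart from the fact that $\mathrm{mmc}(l)\ge1$.

**Lemma B.1** (Tail bound). *For every $v\in\mathbb R^d$ and $k\in[d]$,*
$$\|v_{\mathrm{tail}(k)}\|_2^2\le4\,\mathrm{mmc}(l)^2L^2\cdot k\cdot\frac{l(v)^2}{\phi(k)^2}.$$

*Proof.* Fix $j$ with $k\le j\le d$. Let $X$ be uniform on $S^{j-1}$, and put $a:=2\sqrt{L/j}$. Lemma A.3 and a union bound give
$$\Pr[\|X\|_\infty>a]\le2je^{-2L}<2d\cdot4^{-L}\le1/2 .$$
Since $l(X)\le\|X\|_\infty\,\phi(j)$, the median satisfies $M_j\le a\,\phi(j)$.

The vector whose first $k$ entries are $1/\sqrt k$ and whose other entries are zero lies in $S^{j-1}$. Hence
$$\frac{\phi(k)}{\sqrt k}\le\mathfrak b_j\le\mathrm{mmc}(l)\,M_j\le2\,\mathrm{mmc}(l)\sqrt L\cdot\frac{\phi(j)}{\sqrt j}.\tag{2}$$
It follows that
$$\sum_{j=k+1}^d(v_j^*)^2\le\sum_{j=k+1}^d\frac{l(v)^2}{\phi(j)^2}\le4\,\mathrm{mmc}(l)^2L\cdot k\cdot\frac{l(v)^2}{\phi(k)^2}\sum_{j=k+1}^d\frac1j,$$
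where the first step uses (1) and the second uses (2). The last sum is at most $\ln d\le L$. ∎

### B.2 Negligible Ranks

**Lemma B.2** (Dyadic bound). *The vector $u=(1/\phi(j))_{j\in[d]}$ has $l(u)\le L$.*

*Proof.* The restriction of $u$ to the indices $2^i\le j<2^{i+1}$ has at most $2^i$ nonzero entries, each at most $1/\phi(2^i)$. Its norm is therefore at most $1$. The vector $u$ is the sum of these restrictions for $0\le i\le\lfloor\log_2d\rfloor$, and there are at most $L$ of them. ∎

### B.3 Errors in the Rank

The last lemma is the classical dilation bound for symmetric norms. We prove it by averaging, in the spirit of [BBC+17, Lemma 3.5].

**Lemma B.3** (Dilation). *Let $0<\rho\le1$, and let $w_j:=v^*_{\lceil\rho j\rceil}$ for $j\in[d]$. Then $l(w)\le l(v)/\rho$.*

*Proof.* Draw $U$ uniformly from $(0,1)$ and mark the points $i-U$ for $i\in[d]$. The real intervals $(\rho(j-1),\rho j]$, for $j\in[d]$, are disjoint and lie in $(0,d]$. Each contains at most one marked point, and contains one with probability $\rho$.

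Put $z_j:=v_i^*$ if the $j$-th interval contains $i-U$, and $z_j:=0$ if it contains no marked point. Each entry of $v^*$ is used at most once, so $l(z)\le l(v)$.

If the $j$-th interval contains $i-U$, then $i<\rho j+1$. So $i\le\lceil\rho j\rceil$, and $z_j\ge w_j$. Thus $\mathbb Ez\ge\rho w$, and
$$\rho\,l(w)\le l(\mathbb Ez)\le\mathbb E\,l(z)\le l(v),$$
where the first step uses monotonicity and the second uses convexity. ∎
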